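# Optimal Filters and Filter Banks for the Randomized Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Singular Value Decomposition (RSVD) builds a rank-$k$ approximation from $k$ Gaussian vectors, which are usually passed through a polynomial filter first. We ask how close it can come to the optimal rank-$k$ error with $p$ matrix-vector products per vector, and whether all vectors should receive the same filter. We answer both questions for large matrices whose spectrum has a limiting density. The best single filter has excess error asymptotic to a multiple of $p^{-4}$, governed by one universal constant. When the limiting spectrum is bounded, giving each vector its own filter lowers the excess error to $\exp(-(c+o(1))\sqrt p)$ at the same total cost, and we find the optimal $c$ explicitly. For power law spectra, power iteration has order $p^{-2}$, and no choice of filters improves on the order $p^{-4}$.

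## I. Introduction

The cost of approximating a large matrix by one of low rank is commonly measured in matrix-vector products. The RSVD [2], [3] spends these products on applying a polynomial of the matrix to a block of Gaussian vectors. Akhtiamov, Ghane and Hassibi [1] recently gave an asymptotic formula for the resulting error, and observed that monomial filters approach the Eckart–Young bound as their degree grows. This leaves open how a given budget is best spent. In this work we solve that problem to leading order, first for a common filter and then for a *filter bank*, in which each column of the sketch has its own polynomial. Excess error $\varepsilon$ costs $\Theta(k\varepsilon^{-1/4})$ products with the best common filter. On bounded spectra it costs only $\Theta(k\log^2(1/\varepsilon))$ products with the best bank, because only a few columns need to resolve the singular values near the cutoff. The matching lower bounds come from potential theory and hold even for filters chosen with full knowledge of the spectrum.

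## II. Preliminaries

### A. Randomized SVD with a Filter Bank

A *filter* is a nonzero real odd polynomial $\chi(\sigma)=\sigma f(\sigma^2)$. Applying $\chi(A):=f(AA^T)A$ to a vector takes $\deg\chi$ products with $A$ or $A^T$.

> **Algorithm 1: RSVD with a filter bank**
>
> **Input:** matrix $A$, filters $\chi_1,\dots,\chi_k$.
>
> - Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_k$.
> - Form $Y=[\chi_1(A)\omega_1,\dots,\chi_k(A)\omega_k]$.
> - Compute an orthonormal basis $Q$ of the range of $Y$.
> - Return $\hat A=Q(Q^TA)$.

Equal filters give the algorithm studied in [1], and $\chi_j(\sigma)=\sigma^p$ gives power iteration.

### B. Related Works

For a common filter $\chi$ and a matrix with nonzero singular values $\sigma_1,\dots,\sigma_m$, the formula of [1, Theorem 3] reads

$$\mathbb E\|A-\hat A\|_F^2\sim\sum_i\frac{\sigma_i^2}{1+\theta\chi(\sigma_i)^2},\qquad\text{where}\quad\sum_i\frac1{1+\theta\chi(\sigma_i)^2}=m-k .$$

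The unfiltered case appears earlier in [4], under a stable rank assumption. Our Theorem 1 extends the formula to banks. It is a deterministic equivalent of a standard type [10], and we prove it for completeness. Our contribution is the optimization, which relates to earlier work as follows.

1. **Optimal filters vs. prescribed filters.** The analyses in [1]–[3] evaluate monomial and Chebyshev filters. Epperly and Webber [5] find the minimax embedding for the unfiltered method. Chebyshev filters are optimal for the classical gap-based convergence factor [8]. We optimize the expected error itself, for spectra without a gap.

2. **Exact rates vs. worst-case guarantees.** Block Krylov methods reach relative Frobenius error $\varepsilon$ on every matrix with $\tilde O(k\varepsilon^{-1/2})$ products [6], later improved to $\tilde O(k\varepsilon^{-1/3})$ [7]. They build a larger subspace and then truncate. Our rates are specific to the spectrum and use a sketch with exactly $k$ columns.

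3. **Non-adaptive banks vs. adaptive degrees.** The closest algorithmic precedent is ChASE [9], which picks a Chebyshev degree for each Ritz vector from its current residual. Our filters are fixed before sampling, and the columns interact only in the final orthogonalization. We know of no earlier optimal rate for such a scheme.

Several classical ideas enter the proofs. Geometrically spaced scales go back to Newman's approximation of $|x|$ [11], and our band-pass factors are of Dolph–Chebyshev type [12]. The periodization used for Theorem 2 is Levitan's [16]. Lemma 2 is a pointwise Remez-type estimate (compare [14]), proved with a variant of a function used by Pommerenke [13].

## III. Main Results

We begin with the asymptotic setting.

**Definition 1 (Regular Sequence).** Let $A=A^{(k)}$ have nonzero squared singular values $\lambda_1\ge\dots\ge\lambda_m$. The sequence is *regular with profile $\mu$* if, as $k\to\infty$,

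$$\frac1k\sum_i\varphi(\lambda_i)\to\int\varphi\,d\mu\quad\text{for all continuous }\varphi\text{ with }|\varphi(\lambda)|\le\min(\lambda,1).$$

Here $\mu$ has a density $\rho$ that is continuous and positive on an interval $(a,b)$ and zero elsewhere, with $0\le a<1<b\le\infty$. We require $\mu(1,\infty)=1$ and $\int_0^1\lambda\,d\mu<\infty$.

The condition $\mu(1,\infty)=1$ scales $A$ so that $\lambda_k\to1$. The total mass of $\mu$ may be infinite, which allows $m\gg k$. All sequences below are regular.

**Definition 2 (Optimal Excess Error).** For Algorithm 1, put

$$\Delta=\frac1k\Big(\mathbb E\|A-\hat A\|_F^2-\sum_{i>k}\lambda_i\Big).$$

Define $\mathcal E_{\rm one}(p)$, $\mathcal E_{\max}(p)$ and $\mathcal E_{\rm avg}(p)$ as $\liminf_{k\to\infty}\inf\Delta$. The infimum runs, respectively, over common filters of degree at most $p$, banks with $\max_j\deg\chi_j\le p$, and banks with $\sum_j\deg\chi_j\le pk$.

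Our upper bounds use filters that do not depend on $k$, so all results also hold with $\limsup$ in this definition.

### A. Main Theorems

**Theorem 1 (Error of a Bank).** Suppose that fixed filters $\chi_1,\dots,\chi_s$ are used on $\beta_jk+o(k)$ columns each, where $\beta_j>0$ and $\sum_j\beta_j=1$. There are unique $\theta_j>0$ such that $w_j(\lambda)=\theta_j\chi_j(\sqrt\lambda)^2$ and $w=\sum_jw_j$ satisfy $\int\frac{w_j}{1+w}\,d\mu=\beta_j$ for all $j$. Moreover,

$$\frac1k\,\mathbb E\|A-\hat A\|_F^2\to\int\frac{\lambda}{1+w(\lambda)}\,d\mu .$$

Let $\mathcal F$ be the class of real entire functions that are bounded on $(-\infty,0]$ and satisfy $\limsup_{|\xi|\to\infty}|\xi|^{-1/2}\log|f(\xi)|\le1$. Define

$$\mathcal J(f)=\int_{-\infty}^0\frac{|\xi|f(\xi)^2}{1+f(\xi)^2}\,d\xi+\int_0^\infty\frac{\xi}{1+f(\xi)^2}\,d\xi,\qquad\kappa=\inf_{f\in\mathcal F}\mathcal J(f).$$

**Theorem 2 (The Best Filter).** The infimum is attained, $0<\kappa<\infty$, and as $p\to\infty$,

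$$\mathcal E_{\rm one}(p)\sim\mathcal E_{\max}(p)\sim\frac{\kappa\,\rho(1)\,(1-a)^2}{p^4}.$$

Thus different filters bring no leading-order gain when the largest degree is limited. The answer changes when the total number of products is limited instead.

**Theorem 3 (The Best Bank).** Suppose $b<\infty$, and let $\gamma=((1-a)(b-1))^{-1/2}$. As $p\to\infty$,

$$\mathcal E_{\rm avg}(p)=\exp\left(-(1+o(1))\sqrt{\frac{\pi\gamma\,p}{\rho(1)}}\right).$$

The exponent compares two densities at the cutoff: the arcsine density of $[a,b]$, which is $\gamma/\pi$, and the spectral density $\rho(1)$. The assumption $b<\infty$ cannot be dropped.

**Theorem 4 (Power Law Profiles).** If $\mu(\lambda,\infty)=\lambda^{-1/(2\alpha)}$ for all $\lambda>0$, with $\alpha>1/2$, then $\mathcal E_{\rm avg}(p)=\Theta(p^{-4})$.

### B. Implications

**Corollary 1.** Let $\alpha>1/2$ and $m/k\to\infty$. Consider the limiting ratio of $\mathbb E\|A-\hat A\|_F^2$ to $\sum_{i>k}\sigma_i^2$.

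- **(Power Law Ensemble).** Let $\sigma_i=i^{-\alpha}$. With $\operatorname{sinc}x=\sin(x)/x$, power iteration of odd degree $p$ gives the ratio
$$\frac1{\operatorname{sinc}\big(\frac{\pi(2\alpha-1)}{2\alpha p}\big)\operatorname{sinc}\big(\frac{\pi}{2\alpha p}\big)^{2\alpha-1}}=1+\frac{\pi^2(2\alpha-1)}{12\alpha p^2}+O(p^{-4}).$$
The best filter gives $1+(\kappa+o(1))\frac{2\alpha-1}{2\alpha}p^{-4}$, and the best bank gives $1+\Theta(p^{-4})$.

- **(Shifted Power Law Ensemble).** Let $\sigma_i=(i+sk)^{-\alpha}$ with $s>0$ fixed, and put $b=(1+1/s)^{2\alpha}$. The best filter gives $1+\Theta(p^{-4})$, and the best bank gives
$$1+\exp\left(-(1+o(1))\sqrt{\frac{2\pi\alpha p}{(1+s)\sqrt{b-1}}}\right).$$

So removing the top $sk$ singular values of a power law, for any $s>0$, changes the optimal rate from polynomial to root-exponential.

**Remark 1.** At $p=1$ the power law error is asymptotic to $k^{1-2\alpha}\operatorname{sinc}(\pi/2\alpha)^{-2\alpha}$. The expression printed in [1, Corollary 1] lacks a factor of $k$.

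**Remark 2.** We let $k\to\infty$ first and $p\to\infty$ second. The lower bounds concern Algorithm 1, and do not cover methods that oversample and truncate or that reuse a Gaussian vector in several columns. A bank saves products rather than passes: by Theorem 2, excess error $\varepsilon$ always requires some column of degree $\Omega(\varepsilon^{-1/4})$.

## IV. Our Approach

### A. Variational Reformulation

We first turn filter selection into a problem of approximating a step function. A *weight* is a nonzero polynomial $\lambda f(\lambda)^2$ with $f$ real. It corresponds to the filter $\sigma f(\sigma^2)$, which has the same degree. A *design* is a finite family of weights $w_j$. With $w=\sum_jw_j$ and $H=w/(1+w)$, define

$$\text{mass}=\int H\,d\mu,\qquad\text{cost}=\sum_j\deg w_j\int\frac{w_j}{1+w}\,d\mu,$$

$$J_\nu=\int|\lambda-\nu|\,|\mathbf 1_{\lambda>\nu}-H|\,d\mu,\qquad\tilde J=\int\min(|\lambda-1|,1)\,|\mathbf 1_{\lambda>1}-H|\,d\mu .$$

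Let $w_{\le t}$ be the sum of the weights of degree at most $t$, and let $N(t)=\int\frac{w-w_{\le t}}{1+w}\,d\mu$. This function is nonincreasing, and

$$\int_0^\infty N(t)\,dt=\text{cost},\qquad N(t)\le\text{cost}/t.\tag{1}$$

**Lemma 1.**

(a) A design of mass $1$ and cost less than $p$ satisfies $\mathcal E_{\rm avg}(p)\le J_\nu$ for every $\nu$. A single weight of mass $1$ and degree at most $p$ satisfies $\mathcal E_{\rm one}(p)\le J_\nu$.

(b) For each $\eta>0$, some design has cost at most $p+1$ and $\tilde J\le\mathcal E_{\rm avg}(p)+\eta$. Likewise, some design has all degrees at most $p$ and $\tilde J\le\mathcal E_{\max}(p)+\eta$.

(c) Consider a sequence of families of designs $w^\nu$, each continuous in $\nu$ on a fixed small interval around $1$. If $\sup_\nu J_\nu(w^\nu)\to0$, then eventually $\nu$ can be chosen so that the mass is $1$, and these values of $\nu$ tend to $1$.

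The proof is in the Appendix, as are Lemmas 2 and 3 on Green functions.

### B. Proof of Theorem 3

Fix a small $\eta>0$ and let $L$ be large. Constants may depend on $\mu$ and $\eta$, except that those in $O(\eta)$ depend only on $\mu$. We write $T_r$ for the Chebyshev polynomial of degree $r$.

**Upper bound.** Put $x=\lambda-\nu$ with $|\nu-1|\le\eta$, so that $x$ lies in $X=[a-1-\eta,\,b-1+\eta]$.

*Building blocks.* There is a polynomial $R$, of some degree $D$, such that

$$R(0)=0,\qquad|R|\le1-\eta\text{ on }X,\qquad|R'(0)|\ge(1-O(\eta))\gamma D .$$

To obtain it, rescale $(1-\eta)T_D$ to $[a-1-2\eta,\,b-1+2\eta]$ for large $D$, and translate it by $O(1/D)$ to put a zero at the origin. For $d$ divisible by $2D$, the polynomial

$$B_{\delta,d}(x)=T_{d/(2D)}\big(1+2x(\delta-x)R(x)^2/x^2\big)$$

has degree $d$. If $\delta\le\delta_0$ and $\delta_0$ is small, the argument lies in $[-1,1]$ for $x\in X\setminus(0,\delta)$. Using $T_r(1+2y^2)=\cosh(2r\operatorname{arsinh}y)$ on $[0,\delta]$, we get

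$$|B_{\delta,d}|\le1\text{ on }X\setminus(0,\delta),\qquad B_{\delta,d}\ge\max\Big\{1,\tfrac12e^{(1-O(\eta))\gamma d\sqrt{x(\delta-x)}}\Big\}\text{ on }[0,\delta].\tag{2}$$

We also take $\delta_0\le\eta$ so small that $\rho\le(1+\eta)\rho(1)$ on $[1-\delta_0,1+2\delta_0]$.

Next, choose an odd $r=O(1/\delta)$ such that $\Gamma=\delta/\sin(\pi/2r)$ satisfies $X\subset[-\Gamma,\Gamma]$. Then $K_\delta(x)=\delta\sin(r\arcsin(x/\Gamma))/x$ is a polynomial of degree $O(1/\delta)$, and

$$1\le K_\delta\le\pi/2\text{ on }[-\delta,\delta],\qquad|K_\delta|\le\delta/|x|\text{ on }X.\tag{3}$$

*The design.* Let $M=\lceil\eta^{-2}\rceil$, $\delta_n=\delta_0e^{-\eta n}$ and $L_n=L+2\log\delta_n$. Let $n_*=O(L)$ be the last index with $L_n\ge0$. For a large constant $C_0=C_0(\mu)$, let $d_n$ be the least multiple of $2D$ with

$$d_n\ge(1+C_0\eta)\frac{2\eta(L_n+M)}{\pi\gamma\delta_n}.$$

Let $G$ be a Chebyshev polynomial rescaled to $X\cap(-\infty,0]$, of degree $O(L)$, such that $G\ge e^L$ for $x\ge\delta_M$. For $0\le n\le n_*$, set

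$$f_n=G\prod_{l=0}^nB_{\delta_l,d_l},\qquad w_n=\lambda e^{-L}\delta_n^{-2}K_{\delta_n}^{2M}f_n^2,\qquad w_{-1}=\lambda e^{-L}G^2 .$$

*The error.* Let $x\in[\delta_{n+1},\delta_n]$ with $n\ge M$, and put $u_l=x/\delta_l$. Every factor of $f_n$ is at least $1$ there. Applying (2) to the last $M$ factors gives

$$\log f_n(x)\ge(1+C_0\eta)(1-O(\eta))\frac2\pi(L_n+M)\sum_{l=n-M+1}^n\eta\sqrt{u_l(1-u_l)}-M\log2 .$$

The sum approximates $\int_0^\infty\sqrt{e^{-t}(1-e^{-t})}\,dt=\pi/2$ within $O(\eta)$, because the integrand has bounded variation and decays exponentially. For large $C_0$ we conclude that $f_n\ge e^{L_n}$, and hence $w_n\ge\lambda e^Lx^2$. Using $w_{-1}$ for $x\ge\delta_M$, we obtain

$$1-H\le\min(1,Ce^{-L}x^{-2})\qquad(x>0).$$

For $x<0$ we have $|G|,|f_n|\le1$. Thus $w_{-1}\le\lambda e^{-L}$ there, and (3) gives

$$\int_{x<0}w_n\,d\mu\le Ce^{-L}/\delta_n,\qquad\int_{x<0}|x|\,w_n\,d\mu\le Ce^{-L}.\tag{4}$$

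Therefore $J_\nu=O(Le^{-L})$, uniformly in $\nu$. By Lemma 1(c), we can choose $\nu=1+o(1)$ so that the mass is $1$.

*The cost.* Summing a geometric series shows that all $w_l$ with $l\le n$ have degree at most

$$D_n=\frac1{\delta_n}\Big((1+O(\eta))\frac{4L_n}{\pi\gamma}+C\Big)+CL .$$

Note that $D_l\le e^{\eta(l-n)}D_n$ for $l\ge n$. The cost equals $\int\bar d\,d\mu$, where $\bar d=\sum_l(\deg w_l)\,w_l/(1+w)$. On $[\delta_{n+1},\delta_n]$, (2) and (3) give

$$w_l/w_n\le e^{2\eta(l-n)-2M\eta(l-n-1)}\qquad(l>n).$$

The terms with $l\ge n+2$ therefore add only $O(\eta)D_n$ to $\bar d$, so $\bar d\le(1+O(\eta))D_n$ on this interval.

The remaining regions contribute $O(L)$. For $x\ge\delta_0$, use $w_l/w_{-1}\le\delta_l^{-2}e^{-2M\eta l}$. For $0\le x\le\delta_{n_*+1}$, use $\bar d\le D_{n_*}$. For $x<0$, use (4) and $D_l\le CL/\delta_l$. Since $\sum_n\eta L_n\le L^2/4+O(L)$,

$$\text{cost}\le(1+O(\eta))\rho(1)\sum_n\eta\delta_nD_n+O(L)\le(1+O(\eta))\frac{\rho(1)L^2}{\pi\gamma}+O(L).$$

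Lemma 1(a) gives the upper bound, as $\eta$ is arbitrary.

**Lower bound.** Fix $c_0>0$ and put $L=c_0\sqrt p$. Suppose that, for arbitrarily large $p$, some design has $\tilde J\le e^{-L}$ and cost at most $p+1$. By Lemma 1(b), it suffices to show that $c_0^2\le\pi\gamma/\rho(1)$. Constants other than those in $O(\eta)$ may now depend on $c_0$ as well.

*Nested sets.* Put $t_n=L^3(1+\eta)^{n-1}$ for $1\le n\le n_*$, where now $n_*=O(L)$ is the last index with $t_n\le e^{L/2}L^{-4}$. Define

$$F_n=\{\lambda\in[a,1]:w\le e^{-L}t_n^2L^8\},\qquad E_n=\{\lambda\in[1+1/t_n,b]:w_{\le t_n}\ge\eta w\}.$$

Let $S_n=F_n\cup E_n$ and $S_0=F_1$. These sets increase with $n$.

By Markov's inequality, $F_n$ satisfies the hypothesis of Lemma 2(b) with $h_n=2/(t_nL^4)$. On $[1+1/t_n,b]\setminus E_n$ we have $\frac{w-w_{\le t_n}}{1+w}+\frac1{1+w}\ge1-\eta$. The second term integrates to at most $t_ne^{-L}\le1/t_n$, so

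$$(1-\eta)\,\mu([1,b]\setminus E_n)\le N(t_n)+C/t_n\le CL^2/t_n .$$

In particular, $|[a,b]\setminus S_n|\to0$ uniformly in $n\ge1$. Fix $r$ as in Lemma 2(c), so small that $\rho\ge(1-\eta)\rho(1)$ on $[1-r,1+2r]$. Put $\ell_n=|[1,1+2r]\setminus E_n|$. Then (1) gives

$$\ell_n\le CL^2/t_n,\qquad\sum_n\eta t_n\ell_n\le(1+O(\eta))\frac p{\rho(1)}+O(L).\tag{5}$$

*A pointwise inequality.* Apply Lemma 3 with $U=w$, $v_0=\log(e^{-L}t_1^2L^8)$ and

$$v_n=\log(e^{-L}t_n^2L^8)+\log(1/\eta)\sum_{s=1}^n\min(1,\sqrt{t_s}\,g_{F_s}).$$

Its first alternative holds on $F_n$. The second holds on $E_n$, because there $g_{F_n}\ge g_{[0,1]}\ge t_n^{-1/2}$.

Let $I=[L^3/t_{n_*},\,L^{-6}]$. For $x\in I$, let $n(x)$ be the first index with $t_n\ge L^3/x$. Call $x$ *good* if $1+x\in E_{n(x)}$ and $w(1+x)\ge e^Lx^2$.

The other points of $I$ have $dx/x$-measure $O(1)$. Indeed, by (5) the first condition fails on measure $O(1/L)$ in each of $O(L)$ dyadic blocks. Where the second fails, $x/(1+w)\ge e^{-L}/(2x)$, and we use $\tilde J\le e^{-L}$.

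Lemma 2(b) gives $g_{F_s}(1+x)\le C\sqrt{x+h_s}$ for $x\in I$. Hence $t_1g_{S_0}(1+x)=O(1)$, and the sum in $v_{n(x)}(1+x)$ is $O(\log L)$. For good $x$, Lemma 3 therefore yields

$$2L+4\log x\le O(\log L)+\sum_{n=1}^{n_*}\eta t_n\,g_{S_n}(1+x).\tag{6}$$

*Integration over scales.* For $1+x\notin S_n$, put $y=|[1,1+x]\setminus S_n|\le x$. By Lemma 2(c),

$$g_{S_n}(1+x)\le(1+\eta)\gamma\sqrt{(Ch_n+y)(\ell_n-y)}.$$

Since $g_{S_n}$ vanishes on $S_n$, and $dy=dx$ elsewhere,

$$\int_Ig_{S_n}(1+x)\frac{dx}x\le(1+\eta)\gamma\int_0^{\ell_n}\sqrt{\frac{\ell_n-y}y}\,dy+CL\sqrt{h_n\ell_n}\le(1+\eta)\frac{\pi\gamma}2\ell_n+\frac C{t_n}.$$

Integrating (6) against $dx/x$ over the good points and using (5), we obtain

$$\frac{L^2}2\le(1+O(\eta))\frac{\pi\gamma\,p}{2\rho(1)}+O(L\log L).$$

Let $p\to\infty$ and then $\eta\to0$. ∎

## V. Conclusion and Future Work

We have determined how efficiently polynomial filtering can bring the RSVD to the Eckart–Young bound. A common filter obeys a quartic law with a universal constant. At the same cost, a bank converges root-exponentially on bounded profiles, while on power law profiles it can improve only the constant. We do not have a closed form for $\kappa$ or the sharp constant in Theorem 4. It would also be useful to let $p$ grow with $k$, and to constrain the largest and the average degree together.

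## VI. Appendix

### A. Technical Lemmata

In Lemmas 2 and 3, all sets are finite unions of nondegenerate compact intervals. When a set is defined by polynomial inequalities, we discard its isolated points.

We write $g_S$ for the Green function of $\mathbb C\setminus S$ with pole at infinity, and use the following standard facts [15]. The function $g_S$ is continuous, nonnegative, zero on $S$ and harmonic off $S$, and it decreases as $S$ grows. Up to a constant, it is the average of $\log|z-y|$ over a probability measure on $S$. Every polynomial satisfies the Bernstein–Walsh inequality $|f|\le e^{(\deg f)g_S}\max_S|f|$.

**Lemma 2.**

(a) For real $\lambda$,
$$\tanh\frac{g_S(\lambda)}2\le\exp\Big(-\frac12\int_S\frac{dy}{|y-\lambda|}\Big).$$

(b) Let $F\subset[a,1]$ satisfy $\int_{[a,1]\setminus F}\lambda(1-\lambda)\,d\mu\le h^2$. Then the part of $[a,1]\setminus F$ in a fixed small neighborhood of $1$ has length at most $Ch$. Writing $x_+=\max(x,0)$, we have as $x,h\to0$,
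$$\int_F\frac{dy}{|y-1-x|}\ge\log\frac{1-a}{x_++Ch}-o(1),\qquad g_F(1+x)\le(2+o(1))\sqrt{\frac{x_++Ch}{1-a}}.$$

(c) Let $b<\infty$ and $\eta>0$. For each sufficiently small $r$ there is $\zeta>0$ with the following property. If $S\subset[a,b]$, $|[a,b]\setminus S|\le\zeta$ and $|\lambda-1|\le r$, then
$$g_S(\lambda)\le(1+\eta)\gamma\sqrt{\ell_-\ell_+},\qquad\ell_-=|[\lambda-r,\lambda]\setminus S|,\quad\ell_+=|[\lambda,\lambda+r]\setminus S|.$$

*Proof.* (a) We may assume $\lambda\notin S$ and translate $\lambda$ to $0$. Let

$$\phi_S(z)=\exp\Big(\frac12\int_S\frac{\operatorname{sgn}y}{z-y}\,dy\Big).$$

In the upper half-plane, $\arg\phi_S$ is the Poisson integral of $-\frac\pi2\operatorname{sgn}(y)\mathbf 1_S(y)$. Hence $\operatorname{Re}\phi_S>0$ off $S$. The function $(1-\phi_S)/(1+\phi_S)$ is then bounded by $1$ and vanishes at infinity, so by the maximum principle its modulus is at most $e^{-g_S}$. Evaluating at $0$ gives (a).

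(b) Near $1$ the function $\lambda\rho(\lambda)$ is bounded below, and $\int(1-\lambda)\,d\lambda\ge\ell^2/2$ over any subset of $[a,1]$ of length $\ell$. This proves the first claim. The remaining gaps have total length $o(1)$, since $\rho>0$. To bound the integral, keep only $y\le\min(1,1+x)$. The nearby gaps remove the most when they are adjacent to this endpoint, which gives the first inequality. The second follows from (a).

(c) Let $s_0=\max_{[a,b]}g_S$. By (a), $s_0\to0$ as $\zeta\to0$. By the maximum principle, $g_S\le g_{[a,b]}+s_0$. Also $|\nabla g_{[a,b]}(z)|=|(z-a)(z-b)|^{-1/2}$. Translate $\lambda\notin S$ to $0$. For small $r$ we then have

$$g_S\le\gamma'|\operatorname{Im}z|+s_0\quad\text{on }|z|\le r,\qquad\gamma'=(1+\eta/2)\gamma .$$

Put $\psi(z)=\sqrt{r^2-z^2}\,\phi_{S\cap[-r,r]}(z)$. The boundary arguments of the two factors have disjoint supports, so $|\arg\psi|\le\pi/2$ in the upper half-plane. Since $\psi(iy)\sim y$ as $y\to\infty$, the Herglotz representation and symmetry give $\operatorname{Re}\psi\ge|\operatorname{Im}z|$.

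On $|z|=r$ we have $r^2\le\operatorname{Re}(z^2)+2r|\operatorname{Im}z|$, and on $S$ we have $\operatorname{Re}(z^2)\ge0$. The maximum principle in $\{|z|<r\}\setminus S$ therefore gives

$$g_S\le(\gamma'+2s_0/r)\operatorname{Re}\psi+s_0\operatorname{Re}(z^2)/r^2 .$$

Finally, $\int_{S\cap[0,r]}dy/y\ge\log(r/\ell_+)$, and similarly on the left. Hence $\psi(0)\le\sqrt{\ell_-\ell_+}$. ∎

The next lemma is a Bernstein–Walsh inequality for sums of polynomials of different degrees.

**Lemma 3.** Fix a design, a number $\iota\in\{0,1\}$, levels $0=t_0<t_1<\cdots$ and sets $S_0\subset S_1\subset\dots\subset[0,\infty)$. Put $U=\iota+w$ and $U_n=\iota+w_{\le t_n}$. Let $v_0\le v_1\le\cdots$ be bounded continuous functions on $\mathbb C$, with $v_n$ superharmonic off $S_n$. Suppose that at every point of every $S_n$, either

- $\log U\le v_n$, or
- $n\ge1$ and $\log U\le\log U_n+v_n-v_{n-1}$.

Then on $S_n$,
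$$\log U\le v_n+\sum_{s<n}(t_{s+1}-t_s)\,g_{S_s}.$$

*Proof.* The case $n=0$ is the hypothesis. Assume the claim for $n$, and let $V=v_n+\sum_{s\le n}(t_{s+1}-t_s)g_{S_s}$. This function is superharmonic off $S_n$ and equals $t_{n+1}\log|z|+O(1)$ at infinity.

Extend $U_{n+1}$ to $\mathbb C$ by replacing each weight with its modulus. Its logarithm is subharmonic and is at most $t_{n+1}\log|z|+O(1)$ at infinity. On $S_n$ it is at most $\log U\le V$. The maximum principle gives $\log U_{n+1}\le V$ everywhere. Either alternative now gives the claim on $S_{n+1}$. ∎

We turn to the random part. In the basis of left singular vectors, the columns of $Y$ are independent Gaussian vectors $y_j$ with covariances $\Sigma_j=\operatorname{diag}(u_j(\lambda_i))$, where $u_j(\lambda)=\chi_j(\sqrt\lambda)^2$. Let $P$ project onto their span, and put $p_i=\mathbb EP_{ii}$. Then

$$\mathbb E\|A-\hat A\|_F^2=\sum_i\lambda_i(1-p_i).$$

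Setting a total of $r$ rows and columns of $Y$ to zero changes the vector $(p_i)$ by at most $2r$ in $\ell^1$. This is because the old and new ranges share a subspace of codimension at most $r$ in each.

**Lemma 4.** Fix $D$, and fix $\Lambda$ with $\mu(0,\Lambda)>1$. Keep only the rows with $\lambda_i\le\Lambda$ and the columns of degree at most $D$. Normalize the filters by $\max_{[0,\Lambda]}u_j(\lambda)/\lambda=1$. There are $\theta_j\in[c/k,C/k]$, equal for equal filters, such that $W=\sum_j\theta_ju_j$ satisfies

$$\sum_i\Big|p_i-\frac{W(\lambda_i)}{1+W(\lambda_i)}\Big|=O(\sqrt k),\qquad\sum_i\frac{\theta_ju_j(\lambda_i)}{1+W(\lambda_i)}=1+O(k^{-1/2}),$$

uniformly over the filters.

*Proof.* We have $\|\Sigma_j\|\le\Lambda$ and $\operatorname{tr}\Sigma_j\le Ck$. Choose a compact interval in $(a,\min(b,\Lambda))$ of $\mu$-measure greater than $1$. The normalized polynomials form a compact family. Within this interval, $\{u_j<c\}$ therefore consists of a bounded number of intervals, whose total length tends to $0$ with $c$ uniformly over the family. So for small $c$ and large $k$, each $\Sigma_j$ has at least $(1+c)k$ entries that are at least $c$.

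Let $\Pi=I-P$, and let $\Pi_j$ project onto the orthogonal complement of the columns other than $y_j$. By interlacing, $\Sigma_j^{1/2}\Pi_j\Sigma_j^{1/2}$ has at least $ck$ eigenvalues that are at least $c$. The same holds with $\Pi$ in place of $\Pi_j$. Thus $\mathbb E(y_j^T\Pi_jy_j)^{-2}\le Ck^{-2}$, and $\theta_j:=1/\mathbb E\operatorname{tr}(\Sigma_j\Pi)$ lies in the stated range.

Let $Z$ be diagonal with $\|Z\|\le1$. Expanding $P$ in the basis dual to the columns gives

$$\operatorname{tr}(ZP)=\sum_j\frac{y_j^T\Pi_jZy_j}{y_j^T\Pi_jy_j}.$$

Given the other columns, the $j$th numerator has variance $O(k)$, and its mean is within $\Lambda$ of $\operatorname{tr}(Z\Sigma_j\Pi)$. Replacing one column changes this trace by at most $2\Lambda$, so its variance is $O(k)$ by the Efron–Stein inequality. The denominator is the case $Z=I$. Cauchy–Schwarz now gives

$$\mathbb E\operatorname{tr}(ZP)=\sum_j\theta_j\,\mathbb E\operatorname{tr}(Z\Sigma_j\Pi)+O(\sqrt k).$$

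Choosing the signs in $Z$ yields $\sum_i|p_i-W(\lambda_i)(1-p_i)|=O(\sqrt k)$. Dividing each term by $1+W(\lambda_i)$ proves the first claim. The second follows from the first and the identity $\sum_i\theta_ju_j(\lambda_i)(1-p_i)=1$. ∎

### B. Proofs of Theorem 1 and Lemma 1

*Proof of Theorem 1.* For $x\in\mathbb R^s$ and large $\Lambda\le\infty$, consider the strictly convex function

$$\Phi_\Lambda(x)=\int_0^\Lambda\log\frac{1+\sum_je^{x_j}u_j}{1+\sum_ju_j}\,d\mu-\beta\cdot x .$$

For $x\ne0$, the limit of $\Phi_\infty(tx)/t$ as $t\to\infty$ equals $\mu(0,\infty)\max_jx_j-\beta\cdot x$ if $\max_jx_j>0$, and $-\beta\cdot x$ otherwise. Both are positive. Hence $\Phi_\infty$ has a unique critical point, which defines $\theta_j=e^{x_j}$. Since $|\Phi_\Lambda-\Phi_\infty|\le\|x\|_\infty\,\mu(\Lambda,\infty)$, the minimizers of $\Phi_\Lambda$ converge to this point.

By Lemma 4, every limit point of $W$ as $k\to\infty$ has the form $\sum_je^{x_j}u_j$ with $\nabla\Phi_\Lambda(x)=0$. Restoring the deleted rows and letting $\Lambda\to\infty$, we obtain

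$$\frac1k\sum_i|p_i-H(\lambda_i)|\to0 .$$

It remains to show that $\lambda_i(1-p_i)\le C$, so that the rows with $\lambda_i>\Lambda$ contribute only $O(\mu(\Lambda,\infty))$ in the limit. Fix $\Lambda_0$ with $\mu(\Lambda_0,\infty)<\beta_1/2$ and $u_1\ge c\lambda$ on $[\Lambda_0,\infty)$. Only the $r$ rows with $\lambda_i>\Lambda_0$ need an argument, which we take from [2].

Let $Y_1$ be the block of $k_1$ columns filtered by $\chi_1$, and let $\Omega_1$ be its $r\times k_1$ Gaussian factor in these rows. The vector $Y_1\Omega_1^\dagger e_i/\chi_1(\sqrt{\lambda_i})$ agrees with $e_i$ in these rows. Since $\mathbb E\|\Omega_1^\dagger e_i\|^2=1/(k_1-r-1)$,

$$1-p_i\le\frac{\sum_{\lambda_l\le\Lambda_0}u_1(\lambda_l)}{(k_1-r-1)\,u_1(\lambda_i)}\le\frac C{\lambda_i}.\qquad∎$$

*Proof of Lemma 1.* (a) Use the filter of $w_j$ on a fraction $\beta_j=\int\frac{w_j}{1+w}\,d\mu$ of the columns. The average degree tends to the cost, and Theorem 1 applies with all $\theta_j=1$. Because the mass is $1$,

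$$\Delta\to\int\lambda(\mathbf 1_{\lambda>1}-H)\,d\mu=\int(\lambda-\nu)(\mathbf 1_{\lambda>1}-H)\,d\mu\le J_\nu .$$

(b) Take banks whose $\Delta$ tends to $\mathcal E_{\rm avg}(p)$ along a subsequence. Since $\sum_ip_i\le k$,

$$k\Delta\ge\sum_i|\lambda_i-\lambda_k|\,|\mathbf 1_{i\le k}-p_i|.\tag{7}$$

Apply Lemma 4. This deletes at most $pk/D$ columns and $(\mu(\Lambda,\infty)+o(1))k$ rows. Group the terms of $W$ by degree, and pass to a subsequence along which each group converges. The limit of the group of degree $d$ is $\lambda$ times a polynomial that is nonnegative on $\mathbb R$. It is therefore a sum of at most two weights of degree at most $d$.

These weights form a design. Lemma 4 and (7), with $|\lambda_i-\lambda_k|$ capped at $1$, give

$$\text{cost}\le p+D\mu(\Lambda,\infty),\qquad\tilde J\le\mathcal E_{\rm avg}(p)+2p/D+3\mu(\Lambda,\infty).$$

Choose $D$ large and then $\Lambda$ large. For $\mathcal E_{\max}$ the argument is the same, and no column is deleted.

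(c) For every $\zeta>0$,

$$|\text{mass}-\mu(\nu,\infty)|\le J_\nu/\zeta+\mu[\nu-\zeta,\nu+\zeta].$$

The mass is continuous in $\nu$, and by this bound it converges uniformly to $\mu(\nu,\infty)$. The limit is strictly decreasing and equals $1$ at $\nu=1$. The intermediate value theorem finishes the proof. ∎

### C. Proof of Theorem 2

Put $q=\lfloor(p-1)/2\rfloor$ and $\xi=p^2(\lambda-1)/(1-a)$. We use the Markov–Lukács representation: a nonnegative polynomial $W$ of degree at most $2q$ equals $\hat f^2+(1-\lambda)\hat g^2$ with $\deg\hat f\le q$. It follows by factoring $W(1-t^2)=|R(it)|^2$ with $R$ real and splitting $R$ into even and odd parts. In particular,

$$\hat f^2\le W\ \text{ for }\lambda\le1,\qquad\hat f^2\ge W\ \text{ for }\lambda\ge1.\tag{8}$$

**Upper bound.** The function $e(\xi)=\big(4\sinh(\sqrt\xi/4)/\sqrt\xi\big)^4$ lies in $\mathcal F$ and has $\mathcal J(e)<\infty$. Hence $\kappa<\infty$.

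Take any $f\in\mathcal F$ with $\mathcal J(f)<\infty$. The even function $\phi(z)=f(-z^2)$ is bounded on $\mathbb R$ and has exponential type at most $1$. Replacing it by $\phi((1-\eta)z)\operatorname{sinc}^3(\eta z/3)$ multiplies $\mathcal J$ by at most $(1-\eta)^{-4}$. By Phragmén–Lindelöf, we may therefore assume

$$|\phi(z)|\le C(1+|z|)^{-3}e^{|\operatorname{Im}z|}.$$

Substitute $\lambda=1-(1-a)\sin^2(\vartheta/2)$, let $r=\lfloor q/2\rfloor$, and define

$$f_q=\sum_{l\in\mathbb Z}\phi(q(\vartheta+2\pi l)),\qquad e_q=\Big(\frac{\sin(r\vartheta/2)}{r\sin(\vartheta/2)}\Big)^4 .$$

Both are even trigonometric polynomials of degree at most $q$; for $f_q$ this follows from the Paley–Wiener theorem and Poisson summation. Hence both are polynomials in $\lambda$ of degree at most $q$. As functions of $\xi$ they converge locally uniformly to $f$ and $e$, and they are $O((1+|\xi|)^{-3/2})$ for $\lambda\in[a,1]$.

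All zeros of $e_q$ in the variable $\xi$ are negative, so its coefficients are nonnegative. They converge to the positive coefficients of $e$. Thus $e_q\ge c(1+\xi)^2$ for $\xi\ge0$ and large $q$.

Apply (8) to $W=f_q^2+\eta e_q^2$, and set

$$w^\nu(\lambda)=\lambda\,\hat f\Big(a+(\lambda-a)\frac{1-a}{\nu-a}\Big)^2 .$$

In the variable $\xi=p^2(\lambda-\nu)/(\nu-a)$, we have $H\le C\lambda(1+|\xi|)^{-3}$ on $[a,\nu]$ and $1-H\le C(1+\xi)^{-4}$ on $[\nu,\infty)$. So Lemma 1(c) applies, and provides $\nu\to1$ for which the mass is $1$.

Outside a fixed neighborhood of $1$, the contribution to $J_\nu$ is $O(p^{-6})$. Inside it, we use (8) and dominated convergence. This gives

$$\limsup_{p\to\infty}p^4J_\nu\le\rho(1)(1-a)^2\Big(\mathcal J(f)+\eta\int_{-\infty}^0|\xi|\,e(\xi)^2\,d\xi\Big).$$

Apply Lemma 1(a), let $\eta\to0$, and take the infimum over $f$.

**Lower bound.** By Lemma 1(b) and (8), there is a single weight $\lambda f^2$ with $\deg f\le q$ and

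$$\tilde J\le\mathcal E_{\max}(p)+p^{-5}=O(p^{-4}).$$

Let $F=\{\lambda\in[a,1]:|f|\le1\}$. On $[a,1]\setminus F$ we have $H\ge\lambda/2$, so Lemma 2(b) applies with $h=O(p^{-2})$. Since $F\subset(-\infty,1]$, we also have $g_F(1+z)\le g_F(1+|z|)$ for complex $z$. Bernstein–Walsh now gives, locally uniformly in $\xi$,

$$\log|f|\le(1+o(1))\sqrt{|\xi|+C}\quad(\xi\in\mathbb C),\qquad\log|f|\le C+o(1)\quad(\xi\le0).$$

Take a subsequence along which $p^4\mathcal E_{\max}(p)$ tends to its lower limit. By Montel's theorem, a further subsequence of the functions $f$ converges in the variable $\xi$ to some $f_\infty\in\mathcal F$. By Fatou's lemma,

$$\liminf_{p\to\infty}p^4\mathcal E_{\max}(p)\ge\rho(1)(1-a)^2\mathcal J(f_\infty)\ge\rho(1)(1-a)^2\kappa .$$

Since $\mathcal E_{\max}\le\mathcal E_{\rm one}$, the two bounds match. They also force $\kappa=\mathcal J(f_\infty)>0$. ∎

### D. Proof of Theorem 4

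The upper bound follows from Theorem 2. For the lower bound, by Lemma 1(b), it suffices to show that a design of cost at most $2p$ with $\tilde J\le p^{-4}$ has $\tilde J\ge cp^{-4}$ for large $p$.

The set $F=\{\lambda\in[0,1]:w\le1\}$ satisfies Lemma 2(b) with $h=2p^{-2}$. Choose $\tau>0$ with $(1-\tau)(\alpha+\frac12)>1$, and a large constant $K$. For $n\ge1$, put

$$t_n=2^nKp,\qquad Z_n=\Big\{\lambda\ge0:\frac{w-w_{\le t_n}}{1+w}>2^{-\tau n-1}\Big\}.$$

By (1), $\mu(\bigcup_{l\ge n}Z_l)\le\zeta_n:=C2^{-(1-\tau)n}/K$, and $Z_n$ is empty for large $n$. Define

$$\Lambda_n=\zeta_n^{-2\alpha},\qquad S_0=F,\qquad S_n=F\cup\Big([0,\Lambda_n]\setminus\bigcup_{l\ge n}Z_l\Big).$$

Lemma 3 applies with $U=1+w$ and the uniformly bounded constants $v_n=\log2+\sum_{s=1}^n2^{-\tau s}$.

Let $1\le\lambda\le1+p^{-2}$. We estimate $\int_{S_n}dy/|y-\lambda|$ in three parts.

- The set $F$ contributes at least $\log(cp^2)$, by Lemma 2(b).
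- The gaps in $[\lambda,3]$ have length $O(\zeta_n)$, so this interval contributes at least $\log(c/\zeta_n)$.
- On $[3,\Lambda_n]$ we have $dy/(y-\lambda)\le C\zeta_n^{-1}d\mu$. The gaps therefore remove only $O(1)$, and this interval contributes at least $\log(c\Lambda_n)$.

Lemma 2(a) gives $g_{S_n}(\lambda)\le Cp^{-1}\zeta_n^{\alpha+1/2}$, and Lemma 2(b) gives $g_F(\lambda)\le C/p$. Since $\lambda\in S_n$ for large $n$, Lemma 3 yields

$$\log(1+w(\lambda))\le C+C\sum_{n\ge1}2^{n-(1-\tau)(\alpha+1/2)n}\le C'.$$

Thus $1-H\ge c$ on $[1,1+p^{-2}]$, and so $\tilde J\ge c'p^{-4}$. ∎

### E. Proof of Corollary 1

After rescaling, both ensembles have $\lambda_i=((1+s)/(i/k+s))^{2\alpha}$, with $s=0$ for the first. They are regular, with

$$\mu(\lambda,\infty)=\big((1+s)\lambda^{-1/(2\alpha)}-s\big)_+,\qquad a=0,\qquad\rho(1)=\frac{1+s}{2\alpha},\qquad\int_0^1\lambda\,d\mu=\frac{1+s}{2\alpha-1}.$$

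The statements about optimal filters and banks follow from Theorems 2–4.

For power iteration, write $\lambda=t^{-2\alpha}$, so that $d\mu=dt$ and $w=(t_0/t)^{2\alpha p}$ for some $t_0>0$. We use the identity

$$\int_0^\infty\frac{u^{c-1}}{1+u^n}\,du=\frac1{c\operatorname{sinc}(\pi c/n)}\qquad(0<c<n).$$

The mass condition gives $t_0=\operatorname{sinc}(\pi/(2\alpha p))$. Theorem 1 then gives the limiting error

$$\frac{t_0^{1-2\alpha}}{(2\alpha-1)\operatorname{sinc}\big(\pi(2\alpha-1)/(2\alpha p)\big)}.$$

Dividing by the optimal value $1/(2\alpha-1)$ gives the stated ratio. ∎
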